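\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gph}{\operatorname{Graph}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{On Tilt Stability and the Generic Existence of Active Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a tilt stable local minimum of an arbitrary function on $\R^n$ gives rise to an active manifold for all small tilts outside a meagre set. For prox-regular, subdifferentially continuous functions, strong semismoothness and $C^{2,1}$ partial smoothness coincide up to a meagre set. We also extend generic partial smoothness from semi-algebraic functions to their compositions with arbitrary smooth maps, without transversality.
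\end{abstract}

\section{Introduction}

A nonsmooth objective is often smooth along a manifold through its minimiser and sharp across it. This structure has been formalised through identifiable surfaces \cite{Wright}, partial smoothness \cite{Lewis,DL14}, and the $\V\U$ decomposition with its fast tracks \cite{LOS,MS}. When the manifold is present, solutions of perturbed problems stay on it and proximal algorithms reach it in finitely many steps. Its existence is usually a hypothesis. It can be verified by calculus under a transversality condition \cite{Lewis}, but it fails in some natural models \cite{WMF} and does not follow from strict twice epi-differentiability \cite{HS}.

The usual justification for the hypothesis is that it is generic. In nonlinear programming it holds after a generic perturbation of both the objective and the constraints \cite{SR}. For a fixed function under a generic linear perturbation, or ``tilt'', it was proved by Bolte, Daniilidis and Lewis \cite{BDL} for semi-algebraic convex programs, and by Drusvyatskiy, Ioffe and Lewis \cite{DIL} for general semi-algebraic functions. These proofs rest on tame geometry. For arbitrary convex functions, almost every tilt is nondegenerate \cite{DL11}, but this does not supply a manifold.

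Eberhard, Luo and Liu \cite{ELL} asked whether the manifold can be obtained from stability of the minimiser instead. They construct one at a tilt stable minimum of a prox-regular function, under further assumptions that include a relative interior condition, a fast track, and a common minimiser in the $\V$ directions. They conjecture that such functions are partly smooth, and ask for a setting in which the fast track is a conclusion. We show that for a generic tilt, stability alone produces the manifold, and we address both of these questions.

Let $H$ be a separable Hilbert space, let $\R_\infty:=\R\cup\{+\infty\}$, and let $B^X_r$ be the open ball of radius $r$ about the origin of a subspace $X$. A function $f:H\to\R_\infty$ has a \emph{tilt stable} local minimum at $\bar x$ \cite{PR98} if $f(\bar x)$ is finite and, for some $\varepsilon>0$, the mapping
\[
m(z):=\operatorname{argmin}_{\|x-\bar x\|\le\varepsilon}\{f(x)-\ip zx\}
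\]
is single valued and Lipschitz on an open ball $O$ about $0$, with $m(0)=\bar x$. Below, $T$ denotes either $m^{-1}$ or, when $H=\R^n$, the limiting subdifferential $\partial f$. Their graphs agree near $(\bar x,0)$ if $f$ is prox-regular and subdifferentially continuous there \cite[Theorem 1.3]{PR98}. A mapping $v$ is \emph{d.c.}\ if there is a continuous convex $\varphi$ such that $\varphi-\ip bv$ is convex whenever $\|b\|\le1$ \cite{VZ}. In finite dimensions this means that its components are differences of convex functions.

We say that $f$ has an \emph{active manifold} at $x$ for $z\in T(x)$ if there are an orthogonal decomposition $H=\U\oplus\V$ with $\dim\U<\infty$, and a mapping $v:B^\U_\delta\to\V$ with $v(0)=0$, such that $\M:=\{x+u+v(u)\mid u\in B^\U_\delta\}$ has the following properties.
\begin{enumerate}
\item[(A1)] \emph{Smoothness.} Both $v$ and $u\mapsto f(x+u+v(u))$ are Lipschitz, d.c., and strictly differentiable at $0$, and $\nabla v(0)=0$.
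\item[(A2)] \emph{Sharpness and nondegeneracy.} $T(x)$ coincides with $z+\V$ near $z$.
\item[(A3)] \emph{Continuity.} For every $z'\in T(x)$ near $z$ we have $\operatorname{dist}(z',T(x'))\to0$ as $x'\to x$ in $\M$.
\item[(A4)] \emph{Identification.} If $z'\in T(x')$ and $(x',f(x'),z')$ is close enough to $(x,f(x),z)$, then $x'\in\M$.
\end{enumerate}
By (A3) and (A4), $\M$ is locally the smallest set with the identification property, so it is locally unique. We say it is \emph{of class} $C^{p}$ or $C^{p,\alpha}$ if both mappings in (A1) are of that class near $0$. For prox-regular $f$, class $C^2$ is partial smoothness at $x$ for a nondegenerate subgradient $z$, in the sense of \cite{DL14,LLT}.

\begin{theorem}\label{thm:1}
Suppose $f:H\to\R_\infty$ has a tilt stable local minimum at $\bar x$. Take $O$ sufficiently small and $T=m^{-1}$. If $\dim H=\infty$, suppose that $m(O)$ is covered by countably many closed sets of finite Hausdorff dimension. Then the tilts $z$ for which $f$ has an active manifold at $x=m(z)$ form a dense $G_\delta$ subset of $O$. For each such $z$ there is $\rho>0$ with
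\begin{equation}\label{eq:growth}
f(x+u+v')-\ip z{v'}\ge f(x+u+v(u))-\ip z{v(u)}+\rho\|v'-v(u)\|
\end{equation}
for all small $u\in\U$ and $v'\in\V$. If $H=\R^n$, every nonempty open subset of $O$ contains a set of positive measure of such tilts for which both mappings in (A1) have second order Taylor expansions at $0$.
\end{theorem}

In $\R^n$ nothing is assumed beyond tilt stability. The relative interior and common minimiser assumptions of \cite{ELL} reappear as the conclusions (A2) and (\ref{eq:growth}). In infinite dimensions the extra hypothesis holds, for instance, when every solution is a finite linear combination of atoms drawn from a Lipschitz image of a finite dimensional cube.

The next result concerns critical points of any type and the smoothness of the manifold. Its terms are recalled in Section \ref{sec:prelim}. Here and in Theorem \ref{thm:3} we take $T=\partial f$.

\begin{theorem}\label{thm:2}
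Suppose $f:\R^n\to\R_\infty$ is lower semi-continuous, and is prox-regular and subdifferentially continuous at every pair in a relatively open set $\Gamma\subseteq\gph\partial f$.
\begin{enumerate}
\item The pairs with an active manifold form a dense $G_\delta$ subset of $\Gamma$. At such a pair the manifold is of class $C^{1,1}$ if and only if there is a fast track.
\item If $\partial f$ is semismooth on $\Gamma$, the pairs with a $C^{1,1}$ active manifold form an open dense subset of $\Gamma$. The tilts $z$ occurring in the remaining pairs $(x,z)$ form a meagre subset of $\R^n$.
\item Let $0<\alpha\le1$. The set of pairs in $\Gamma$ at which $\partial f$ is semismooth of order $\alpha$ is the union of a meagre subset of $\Gamma$ and the open set of pairs with a $C^{2,\alpha}$ active manifold.
\end{enumerate}
\end{theorem}

Thus the hypotheses behind semismooth Newton methods \cite{QS} and behind Newton methods on the active manifold are generically the same. For composite functions we obtain the full smoothness of the data, with no assumption of stability or prox-regularity.

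\begin{theorem}\label{thm:3}
Let $f=\theta\circ\Phi$, where $\theta:\R^l\to\R_\infty$ is lower semi-continuous and semi-algebraic and $\Phi:\R^n\to\R^l$ is any $C^p$ mapping, $2\le p<\infty$. Suppose that
\begin{equation}\label{eq:cq}
\partial^\infty\theta(\Phi(x))\cap\ker\nabla\Phi(x)^T=\{0\}\quad\text{for all }x\in\operatorname{dom}f.
\end{equation}
Then for all $z$ outside a meagre subset of $\R^n$, and every $x$ with $z\in\partial f(x)$, the function $f$ is prox-regular and has a $C^p$ active manifold at $x$ for $z$.
\end{theorem}

Taking $\Phi$ to be the identity gives the existence theorem of \cite{DIL}, since a meagre semi-algebraic set has lower dimension. Condition (\ref{eq:cq}) is automatic for locally Lipschitz $\theta$, and is Robinson's condition for conic constraints. So the theorem covers nonlinear semidefinite programs with fixed, degenerate, merely smooth constraints.

These results are generic in the sense of category. Examples in Section \ref{sec:main} show that ``meagre'' cannot be replaced by ``null'' in Theorems \ref{thm:1} and \ref{thm:3}, and that ``d.c.''\ cannot be replaced by $C^1$. They also show that Theorem \ref{thm:1} fails without tilt stability, even for convex functions.

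Our main tool is a rank theorem that needs no differentiability. Its closest relative is the constant rank description of partial smoothness by Lewis, Liang and Tian \cite{LLT}, where the graph of $\partial f$ is assumed to be a smooth manifold. The underlying geometry has several antecedents. Hartman and Nirenberg \cite{HN} showed that smooth gradient maps of constant rank have flat level sets. Zaj\'{\i}\v{c}ek \cite{Zaj} covered the singular sets of a convex function by countably many d.c.\ surfaces, though a covering gives no information on (A2), (A3) or (\ref{eq:growth}). Rataj and Zaj\'{\i}\v{c}ek \cite{RZ} described the regular part of a set of positive reach. Lemma \ref{lem:extreme} below is akin to the propagation of singularities in \cite{AC}.

\section{Preliminaries}\label{sec:prelim}

We follow \cite{RW} for the limiting and singular subdifferentials $\partial f$ and $\partial^\infty f$. The orthogonal projection onto $X$ is written $P_X$.

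\begin{definition}
Let $f:\R^n\to\R_\infty$ be lower semi-continuous and $\bar z\in\partial f(\bar x)$.
\begin{enumerate}
\item $f$ is prox-regular at $\bar x$ for $\bar z$ if for some $r$ we have $f(x')\ge f(x)+\ip z{x'-x}-\frac r2\|x'-x\|^2$ whenever $z\in\partial f(x)$ and $(x',x,f(x),z)$ is close to $(\bar x,\bar x,f(\bar x),\bar z)$. It is subdifferentially continuous there if $f(x)\to f(\bar x)$ as $(x,z)\to(\bar x,\bar z)$ in $\gph\partial f$.
\item A symmetric matrix $Q$ is a subhessian of $f$ at $x$ for $z$ if
\[
f(x+w)\ge f(x)+\ip zw+\tfrac12\ip{Qw}w+o(\|w\|^2).
\]
The set $\underline\partial^2f(\bar x,\bar z)$ consists of the limits of such $Q$ as $(x,f(x),z)\to(\bar x,f(\bar x),\bar z)$.
\item Following \cite{ELL}, put $\U^2:=\{w\mid\sup_{Q\in\underline\partial^2f(\bar x,\bar z)}\ip{Qw}w<\infty\}$. There is a fast track if $\U^2=\U$, with $\U$ as in Section \ref{sec:VU}.
\end{enumerate}
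\end{definition}

\begin{proposition}[\protect{\cite[Theorems 4.4 and 4.7]{PR96}}]\label{prop:chart}
Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar z$. For large $r$, the function $f-\ip{\bar z}\cdot+\frac r2\|\cdot-\bar x\|^2$ has a tilt stable local minimum at $\bar x$. If $m$ is its solution mapping and $O$ is small, then
\[
\zeta\mapsto\big(m(\zeta),\ \bar z+\zeta-r(m(\zeta)-\bar x)\big)
\]
is a homeomorphism of $O$ onto a relatively open subset of $\gph\partial f$.
\end{proposition}

We call this homeomorphism a \emph{chart}. Adding a quadratic to $f$ does not change $\U^2$, the active manifolds, or their class. So local questions about Theorem \ref{thm:2} reduce to the case of a tilt stable minimum for which
\begin{equation}\label{eq:open}
\gph m^{-1}\text{ is a relatively open subset of }\gph\partial f.
\end{equation}

A Lipschitz mapping $m$ is \emph{semismooth} at $z$ if
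\[
\|m(z)-m(z')-\nabla m(z')(z-z')\|=o(\|z-z'\|)
\]
as $z'\to z$ through points of differentiability. It is semismooth \emph{of order} $\alpha$ if the error is $O(\|z-z'\|^{1+\alpha})$, and order one is called strong semismoothness. We do not need the directional differentiability that is usually also required \cite{QS}. The error is comparable to the distance from $(z,m(z))$ to the tangent plane of the graph at $(z',m(z'))$, so these properties do not depend on the chart. We attribute them to $\partial f$ when they hold for the mapping $m$ of a chart. For convex $f$ they are the corresponding properties of the proximal mapping.

\subsection{The $\V\U$ decomposition}\label{sec:VU}

A mapping $m$ from an open ball $O\subseteq H$ to $H$ is \emph{cocoercive} if for some $\beta>0$
\begin{equation}\label{eq:coco}
\ip{m(z')-m(z)}{z'-z}\ge\beta\|m(z')-m(z)\|^2\quad\text{for all }z,z'\in O.
\end{equation}
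Such a mapping is Lipschitz and monotone. We recall the local Baillon--Haddad argument.

\begin{lemma}\label{lem:coco}
The solution mapping of a tilt stable local minimum is cocoercive on a ball about $0$.
\end{lemma}

\begin{proof}
Let $m$ be $\kappa$-Lipschitz on $B^H_{3r}$. The convex function $g(z):=\max_{\|x-\bar x\|\le\varepsilon}\{\ip zx-f(x)\}$ has $m$ as a continuous subgradient selection, so $\nabla g=m$. For $z,z'\in B^H_r$ put $w:=z'-(m(z')-m(z))/\kappa\in B^H_{3r}$. Then
\[
g(z)+\ip{m(z)}{w-z}\le g(w)\le g(z')+\ip{m(z')}{w-z'}+\tfrac\kappa2\|w-z'\|^2.
\]
This gives $g(z')-g(z)-\ip{m(z)}{z'-z}\ge\|m(z')-m(z)\|^2/(2\kappa)$. Exchange $z$ and $z'$ and add.
\end{proof}

For solution mappings we always take $O$ so small that (\ref{eq:coco}) holds and $\|m-\bar x\|<\varepsilon$ on $O$.

Let $m$ be cocoercive and $z_t:=(1-t)z_0+tz_1$ with $0<t<1$. Applying (\ref{eq:coco}) to the pair $z_0,z_t$ and monotonicity to the pair $z_t,z_1$ gives
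\begin{equation}\label{eq:three}
\beta\|m(z_t)-m(z_0)\|^2\le t\ip{m(z_1)-m(z_0)}{z_1-z_0}.
\end{equation}
Hence the fibre $F(z):=\{z'\in O\mid m(z')=m(z)\}$ is convex. Define the subspaces
\begin{gather*}
\V(z):=\overline{\operatorname{span}}\,(F(z)-z),\qquad\U(z):=\V(z)^\perp,\\
S(z):=\{w\mid z\pm tw\in F(z)\text{ for some }t>0\}\subseteq\V(z).
\end{gather*}
Under (\ref{eq:open}), $\U(z)\oplus\V(z)$ is the $\V\U$ decomposition formed from the subgradients near $z$. It is the usual one \cite{LOS,ELL} if $\partial f(m(z))$ is convex or has $z$ in its relative interior.

\begin{lemma}\label{lem:closed}
If $S(z)$ has finite codimension, then it is closed and $F(z)$ contains a neighbourhood of $z$ in $z+S(z)$.
\end{lemma}

\begin{proof}
For small $r$, the set $\{w\mid\|w\|\le r,\ z\pm w\in F(z)\}$ is closed, bounded, convex and symmetric. Its gauge makes its span $S(z)$ a Banach space. If $E$ is a finite dimensional complement, then addition $S(z)\times E\to H$ is a continuous bijection. It is an isomorphism by the open mapping theorem, and both claims follow.
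\end{proof}

\section{A Rank Theorem for Cocoercive Mappings}

In this section $m:O\to H$ is any cocoercive mapping. The points of interest are the finite local maxima of $\dim\U(\cdot)$:
\[
G:=\{z\in O\mid\dim\U(z')\le\dim\U(z)<\infty\text{ for all }z'\text{ near }z\}.
\]
Membership of $G$ restricts only the dimension of the nearby fibres, and not their size. We show that it forces them to extend a uniform distance. The first step is that $m$ must have large rank near a point where a fibre ends.

\begin{lemma}\label{lem:extreme}
Let $W\subseteq O$ be open, let $z\in W$, and let $E$ be a finite dimensional subspace with $E\cap S(z)=\{0\}$. Then:
\begin{enumerate}
\item $P_E\,m(W)$ has nonempty interior in $E$.
\item At some $z'\in W$ the mapping $m$ is G\^ateaux differentiable and $\dim\U(z')\ge\operatorname{rank}\nabla m(z')\ge\dim E$. If $H=\R^n$, such points form a set of positive measure.
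\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a closed ball about the origin of $E$ with $z+B\subseteq W$. For $z'$ near $z$ and $a\in B$ put $\phi_{z'}(a):=P_E(m(z'+a)-m(z))$. By (\ref{eq:coco}), $\ip{\phi_z(a)}a\ge0$ on the sphere $\partial B$, with equality only on the compact set $C:=\partial B\cap(F(z)-z)$.

If $0$ were a convex combination of points of $C$, those with positive weight would belong to $S(z)$. So $0\notin\operatorname{co}C$, and there is $d\in E$ with $\ip da<0$ on $C$. The function $\ip{\phi_z(a)}a$ is bounded away from zero on $\{a\in\partial B\mid\ip da\ge0\}$. Hence, for some small $t>0$, the inequality
\[
\ip{\phi_{z'}(a)-y}a>0\quad\text{for all }a\in\partial B
\]
holds for $(z',y)=(z,td)$, and therefore for all nearby $(z',y)\in H\times E$. By Brouwer's theorem it implies $y\in\phi_{z'}(B)$. This proves part 1. By the area formula it also shows that, for every $z'$ near $z$, the Lipschitz map $\phi_{z'}$ has an invertible derivative on a subset of $B$ of positive measure.

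A Lipschitz mapping between open subsets of separable Hilbert spaces is G\^ateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure \cite[Theorem 6.42]{BL}. By Fubini's theorem, there are points $z'$ arbitrarily near $z$ such that $m$ is G\^ateaux differentiable at $z'+a$ for almost every $a\in B$. At some of these points $\operatorname{rank}\nabla m\ge\dim E$. In $\R^n$ almost every $z'$ will do, so the points obtained have positive measure. Finally, the derivative at any point vanishes on the directions of the fibre through that point, and hence on their closed span. So its rank is at most $\dim\U$.
\end{proof}

\begin{corollary}\label{cor:codim}
Let $W\subseteq O$ be open and let $k$ be an integer. Suppose that $\dim\U(\cdot)\le k$ on $W$, or that $m(W)$ has Hausdorff dimension at most $k$. Then
\[
\dim\U(z)\le\operatorname{codim}S(z)\le k\quad\text{for all }z\in W.
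\]
\end{corollary}

\begin{proof}
If $\operatorname{codim}S(z)>k$, Lemma \ref{lem:extreme} applies with $\dim E=k+1$ and contradicts either hypothesis.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $z\in G$, $x:=m(z)$, $\U:=\U(z)$ and $\V:=\V(z)$. There are $\rho,\delta>0$ and a Lipschitz mapping $v:B^\U_\delta\to\V$, with value and strict derivative zero at $0$, such that the following hold for $\M:=\{x+u+v(u)\mid u\in B_\delta^\U\}$.
\begin{enumerate}
\item $m=x$ on $z+B^\V_\rho$, and $m(z')\in\M$ for all $z'$ near $z$.
\item For all $u\in B^\U_\delta$ and $b\in B^\V_\rho$ there is $a\in B^\U_\rho$ with $m(z+a+b)=x+u+v(u)$. Moreover $a\to0$ as $u\to0$, uniformly in $b$.
\item For $z'$ near $z$, we have $\dim\U(z')=\dim\U$ if and only if $F(z')\cap(z'+\U)=\{z'\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $z=x=0$, and let $k:=\dim\U$. By Corollary \ref{cor:codim}, $\operatorname{codim}S(\cdot)\le k$ on a neighbourhood $W$ of $0$. In particular $S(0)=\V$. By Lemma \ref{lem:closed} we can choose $\rho$ with $B^H_{2\rho}\subseteq W$ and $m=0$ on $B^\V_\rho$. Put
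\begin{gather*}
D:=\{a+b\mid a\in\U,\ \|a\|\le\rho,\ b\in B^\V_\rho\},\\
\omega(y):=\sup\{\|P_\U w\|\mid w\in D,\ m(w)=y\}\quad\text{for }y\in m(D).
\end{gather*}

\emph{Step 1: nearby fibres are close to $\V$.} If $a+b\in D$ and $m(a+b)=y$, then (\ref{eq:three}) with $z_0=-b$, $z_1=a+b$ and $t=\frac12$ gives $\beta\|m(a/2)\|^2\le2\rho\|y\|$. On the finite dimensional space $\U$, the continuous mapping $m$ vanishes only at $0$. By compactness, $\omega(y)\to0$ as $y\to0$. Fix $\eta>0$ such that $\omega<\rho$ on $Y:=m(D)\cap B^H_\eta$.

\emph{Step 2: nearby fibres cross $D$.} We claim that for $y\in Y$ the nonempty set $J:=P_\V(D\cap m^{-1}(y))$ is all of $B^\V_\rho$. It is closed in $B^\V_\rho$, because closed balls of $\U$ are compact. Let $b\in J$. Choose an extreme point $a$ of the compact convex set $\{a\in\U\mid\|a\|\le\rho,\ m(a+b)=y\}$, and put $w:=a+b$. Since $\|a\|<\rho$, the point $w$ is interior to $D$, and extremality gives $S(w)\cap\U=\{0\}$. As $\operatorname{codim}S(w)\le k$, it follows that $S(w)$ is a complement of $\U$. By Lemma \ref{lem:closed}, $P_\V:S(w)\to\V$ is an isomorphism and the fibre contains a neighbourhood of $w$ in $w+S(w)$. So $b$ is interior to $J$. The claim follows by connectedness.

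\emph{Step 3: $Y$ is a graph.} Let $y,y'\in Y$ and $b\in B^\V_\rho$. By Step 2 there are $a+b\in D$ and $a'\in D\cap\U$ with $m(a+b)=y$ and $m(a')=y'$. Monotonicity gives $\ip{y-y'}{a-a'+b}\ge0$. As $b$ is arbitrary,
\[
\rho\|P_\V(y-y')\|\le(\omega(y)+\omega(y'))\|P_\U(y-y')\|.
\]
So $Y$ is the graph over $P_\U Y$ of a Lipschitz mapping $v$, with $v(0)=0$ and strict derivative zero at $0$. On small spheres of $\U$ we have $\ip{P_\U m(a)}a>0$. By Brouwer's theorem $P_\U Y$ contains a ball $B^\U_\delta$. Parts 1 and 2 follow.

\emph{Step 4: part 3.} For $z'$ near $0$, Step 2 gives $\V(z')+\U=H$. So if $F(z')$ meets $z'+\U$ in a second point, then $\dim\U(z')<k$. Suppose it does not. Then $S(z')$ is a closed complement of $\U$, as in Step 2. Let $z'+s+a\in F(z')$ with $s\in S(z')$ and $a\in\U$. A convex combination with $z'-ts\in F(z')$ gives a point $z'+t'a\in F(z')$ with $t'>0$, so $a=0$. Hence $\V(z')=S(z')$ and $\dim\U(z')=k$.
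\end{proof}

\begin{proposition}\label{prop:generic}
If $m(O)$ is covered by countably many closed sets of finite Hausdorff dimension, and in particular if $H=\R^n$, then $G$ is a dense $G_\delta$ subset of $O$.
\end{proposition}

\begin{proof}
By Baire's theorem, every nonempty open subset of $O$ contains a nonempty open $W$ that is mapped into one of the closed sets. By Corollary \ref{cor:codim} the integer $\dim\U(\cdot)$ is bounded on $W$, and any point where it is largest belongs to $G$. So $G$ is dense.

Let $G_k:=\{z\in G\mid\dim\U(z)=k\}$ and $z\in G_k$. By Theorem \ref{thm:rank}(3) and convexity of the fibres, a point $z'$ near $z$ lies in $G_k$ exactly when, for every $j\geq 1$,
\[
m(z'+a)\ne m(z')\quad\text{for all }a\in\U(z)\text{ with }\|a\|=\rho/j.
\]
Each of these conditions is open in $z'$. A subset of a separable metric space that is $G_\delta$ near each of its points is $G_\delta$, so every $G_k$ is $G_\delta$. Near a point of $G_k$ the set $G$ agrees with $G_0\cup\dots\cup G_k$, so $G$ is also $G_\delta$.
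\end{proof}

No potential has been used so far, so the results also apply to saddle point problems and variational inequalities.

\begin{corollary}
Let $T$ be a maximal monotone operator on $\R^n$. For all $(x,z)$ in a dense $G_\delta$ subset of $\gph T$ there is a Lipschitz manifold, strictly differentiable at $x$ with tangent space $\U$, that satisfies (A2), (A3) and (A4), with function values omitted.
\end{corollary}

\begin{proof}
The resolvent $m=(I+T)^{-1}$ is cocoercive on $\R^n$, and $\zeta\mapsto(m(\zeta),\zeta-m(\zeta))$ is a homeomorphism onto $\gph T$. Apply Theorem \ref{thm:rank} and Proposition \ref{prop:generic}.
\end{proof}

\section{The localised $\U$-Lagrangian}

Now let $m$ be the solution mapping of a tilt stable local minimum. For $z\in G$ we keep the notation of Theorem \ref{thm:rank}. For $b\in B^\V_\rho$ put
\begin{gather*}
\xi(u):=x+u+v(u),\qquad L(u):=f(\xi(u))-f(x)-\ip z{\xi(u)-x},\\
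L_b:=L-\ip bv,\qquad\phi_b(a):=P_\U(m(z+a+b)-x).
\end{gather*}
The next result identifies $L_b$ with the localised $\U$-Lagrangian of \cite{LOS,ELL} for the subgradient $z+b$, up to an affine term.

\begin{proposition}\label{prop:L}
The function $f$ has an active manifold at $m(z)$ for $z$ if and only if $z\in G$. In that case (\ref{eq:growth}) holds, each $L_b$ is convex, and for all small $a\in\U$ and $b\in\V$
\begin{equation}\label{eq:inverse}
m(z+a+b)=\xi(\phi_b(a))\quad\text{and}\quad a\in\partial L_b(\phi_b(a)).
\end{equation}
\end{proposition}

\begin{proof}
Let $z\in G$. If $m(z+a+b)=\xi(u)$, then by the definition of $m$
\begin{equation}\label{eq:support}
f(x')\ge f(\xi(u))+\ip{z+a+b}{x'-\xi(u)}\quad\text{whenever }\|x'-\bar x\|\le\varepsilon.
\end{equation}
By Theorem \ref{thm:rank}(2), such an $a$ exists for every $u$ and $b$. Taking $x'=x+u+v'$ and the supremum over $b$ gives (\ref{eq:growth}). Taking $x'=\xi(u')$ gives $L_b(u')\ge L_b(u)+\ip a{u'-u}$. So $L_b$ is convex and Lipschitz, and (\ref{eq:inverse}) holds. Since $a\to0$ as $u\to0$, $L$ has strict derivative zero at $0$. Convexity of all the $L_b$ says that $v$ is d.c., and (A1) follows. Properties (A2)--(A4) follow from Theorem \ref{thm:rank}(1),(2) and the inclusion $F(z)\subseteq z+\V$.

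Conversely, suppose there is an active manifold. By (A2) its dimension is $\dim\U(z)$. The function $f\circ m=\ip\cdot m-g$ is continuous, with $g$ as in Lemma \ref{lem:coco}. So by (A4) this Lipschitz manifold contains $m(W)$ for a neighbourhood $W$ of $z$. Corollary \ref{cor:codim} gives $z\in G$.
\end{proof}

For the rest of this section $H=\R^n$.

\begin{lemma}\label{lem:persist}
Let $z\in G$, let $z'=z+a+b$ be close to $z$, and suppose $L$ and $v$ are differentiable at $\phi_b(a)$. Then $z'\in G$, and its active manifold agrees with $\M$ near $m(z')$. In particular, the tilts with an active manifold of class $C^{1,1}$, or of class $C^{2,\alpha}$, form an open set.
\end{lemma}

\begin{proof}
If $z+a'+b\in F(z')$ with $a'\in\U$ near $a$, then (\ref{eq:inverse}) gives $a'=\nabla L_b(\phi_b(a))=a$. By Theorem \ref{thm:rank}(3), $\dim\U(z')=\dim\U$, so $z'\in G$. Near $m(z')$ its manifold consists of values of $m$ at tilts near $z'$, and so lies in $\M$. The two manifolds have the same dimension, so they agree locally by invariance of domain.
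\end{proof}

\subsection{Subhessians and fast tracks}

The implication from 1 to 2 below is close to \cite[Theorem 1]{ELL}. We give a direct proof.

\begin{proposition}\label{prop:fast}
Assume (\ref{eq:open}) and let $z\in G$. The following are equivalent:
\begin{enumerate}
\item $\U^2=\U$ at $(x,z)$;
\item $L$ is $C^{1,1}$ near $0$;
\item the active manifold is of class $C^{1,1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1$\implies$2) Summing over an orthonormal basis of $\U$, we find $N\ge0$ with $\operatorname{tr}(P_\U Q)\le N$ for all $Q\in\underline\partial^2f(x,z)$. We claim that every positive semi-definite subhessian of $L$ at a point near $0$ has trace at most $N+1$. Otherwise, after scaling down, there are such subhessians $Q_j$ of trace $N+1$ at points $u_j\to0$, for subgradients $a_j\to0$. By (\ref{eq:growth}), $Q_jP_\U$ is a subhessian of $f$ at $\xi(u_j)$ for $z+a_j$. A cluster point contradicts the choice of $N$.

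Let $L^t$ be the Moreau envelope, with parameter $t$, of the restriction of $L$ to a closed ball about $0$. It is convex and $C^{1,1}$. If $u^*$ is the proximal point of $u$, then $L(u^*+w)-L(u^*)\ge L^t(u+w)-L^t(u)$. So each Hessian $\nabla^2L^t(u)$ is a subhessian of $L$ at $u^*$, and $\|u^*-u\|=O(t)$. Hence for small $t$ the gradients $\nabla L^t$ are $(N+1)$-Lipschitz on a fixed ball about $0$. Now let $t\downarrow0$.

(2$\implies$3) Since $L\pm\ip bv$ are convex, the second differences of $\ip bv$ are bounded in absolute value by those of $L$. So $\ip bv$ is both semiconvex and semiconcave, and hence $C^{1,1}$.

(3$\implies$1) Let $Q_j\to Q$, where $Q_j$ is a subhessian at $x_j$ for $z_j$ and $(x_j,z_j)\to(x,z)$. By (\ref{eq:open}), $x_j=\xi(u_j)$ for large $j$. The functions $f\circ\xi-\ip{z_j}\xi$ have uniformly Lipschitz gradients. Adding the subhessian inequalities at the two points $\xi(u_j\pm tw)$ and letting $t\downarrow0$ gives
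\[
\ip{Q_j\nabla\xi(u_j)w}{\nabla\xi(u_j)w}\le C\|w\|^2\quad\text{for }w\in\U.
\]
In the limit $\ip{Qw}w\le C\|w\|^2$, so $\U\subseteq\U^2$. On the other hand, (\ref{eq:support}) with $u=a=0$ gives $f(x+w)\ge f(x)+\ip zw+\rho\|P_\V w\|$ for small $w$. So every multiple of $P_\V$ is a subhessian, and $\U^2\subseteq\U$.
\end{proof}

\subsection{Some Consequences of Semismoothness}

The first part of the next lemma is essentially due to Borwein and Moors \cite{BM}.

\begin{lemma}\label{lem:semi}
Let $m:O\to\R^n$ be Lipschitz.
\begin{enumerate}
\item If $m$ is semismooth on $O$, it is strictly differentiable almost everywhere.
\item The set where $m$ is semismooth of order $\alpha$ is the union of a meagre set and an open set on which $m$ is locally $C^{1,\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\overline\nabla m(z)$ be the set of limits of Jacobians at points tending to $z$. For a unit vector $e$, the function $\sigma(z):=\operatorname{diam}(\overline\nabla m(z)e)$ is upper semi-continuous. Semismoothness gives $\|m(z+te)-m(z)-tAe\|=o(t)$, uniformly in $A\in\overline\nabla m(z+te)$. So $\sigma(z+te)\to0$ as $t\to0$ with $t\ne0$. Hence each set $\{\sigma\ge1/j\}$ meets every line parallel to $e$ in a discrete set, and is null. Letting $e$ run through a basis, we see that $\overline\nabla m$ is a singleton almost everywhere. At those points $m$ is strictly differentiable.

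(2) Let $Z_j$ be the set of $z\in O$ such that
\[
\|m(z)-m(z')-\nabla m(z')(z-z')\|\le j\|z-z'\|^{1+\alpha}
\]
at all points of differentiability $z'$ with $\|z'-z\|<1/j$. The set in question is $\bigcup_jZ_j$. Each $Z_j$ is closed in $O$, so its boundary is nowhere dense. Let $z',z''$ be points of differentiability near an interior point of $Z_j$, at distance $s$. Comparing their two expansions at $z=z'$ and at $z=z'+w$, where $\|w\|\le s$, gives $\|(\nabla m(z')-\nabla m(z''))w\|\le Cs^{1+\alpha}$. So $\nabla m$ is H\"older continuous on a set of full measure there, and $m$ is locally $C^{1,\alpha}$.
\end{proof}

\begin{proposition}\label{prop:upgrade}
Let $W\subseteq O$ be open and nonempty.
\begin{enumerate}
\item If $m$ is strictly differentiable almost everywhere in $W$, then some tilt in $W$ has a $C^{1,1}$ active manifold.
\item If $m$ is $C^{1,\alpha}$ on $W$, then some tilt in $W$ has a $C^{2,\alpha}$ active manifold.
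\item If a tilt has a $C^{2,\alpha}$ active manifold, then $m$ is $C^{1,\alpha}$ near that tilt.
\end{enumerate}
\end{proposition}

\begin{proof}
For parts 1 and 2, let $k$ be the maximum of $\dim\U(\cdot)$ on $W$, attained at $z_0$. Lemma \ref{lem:extreme} with $E=\U(z_0)$ yields a point $z\in W$ of strict differentiability with $\operatorname{rank}\nabla m(z)=\dim\U(z)=k$. Thus $z\in G$ and $\ker\nabla m(z)=\V$. By (\ref{eq:coco}), $\ip{\nabla m(z)a}a>0$ for nonzero $a\in\U$.

So $\phi_0$ has an invertible strict derivative at $0$, and hence a Lipschitz local inverse. By (\ref{eq:inverse}) this inverse is a continuous selection of $\partial L$, so it equals $\nabla L$. Part 1 follows from the implication 2$\implies$3 of Proposition \ref{prop:fast}, which did not use (\ref{eq:open}). If $m$ is $C^{1,\alpha}$, the same reasoning shows that $\nabla L_b=\phi_b^{-1}$ is $C^{1,\alpha}$ near $\phi_b(0)=0$ for each small $b$. So $L$ and $\ip bv=L-L_b$ are $C^{2,\alpha}$, which proves part 2.

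For part 3, (\ref{eq:inverse}) says that $u=\phi_b(a)$ solves $\nabla L(u)-\nabla v(u)^Tb=a$. As $\phi_0$ is Lipschitz, we get $a=\nabla^2L(0)\phi_0(a)+o(\|a\|)$. So $\nabla^2L(0)$ is invertible. By the implicit function theorem $u$ is a $C^{1,\alpha}$ function of $(a,b)$, and so is $m(z+a+b)=\xi(u)$.
\end{proof}

\section{The Main Results}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Everything except the last assertion follows from Propositions \ref{prop:generic} and \ref{prop:L}. Let $H=\R^n$ and take $z\in G$ in the given open set. If $\U=\{0\}$ then $m$ is constant near $z$ and there is nothing to prove. Otherwise, Alexandrov's theorem applied to the $L_b$ shows that $L$ and $v$ have second order expansions on a Borel set $A$ of full measure in $B^\U_\delta$.

By Theorem \ref{thm:rank}(2), each Lipschitz map $\phi_b$ carries every neighbourhood of $0$ onto a neighbourhood of $0$. So $\phi_b^{-1}(A)$ has positive measure in every neighbourhood of $0$. By Fubini's theorem, the tilts $z'=z+a+b$ near $z$ with $u:=\phi_b(a)\in A$ have positive measure.

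By Lemma \ref{lem:persist} each of them lies in $G$ and has $\M$ as its active manifold. Let $\xi'$ be the parametrisation of $\M$ over $\U(z')$. The transition map $\tau=P_{\U(z')}(\xi-\xi(u))$ is bi-Lipschitz near $u$ and has a second order expansion at $u$. So $\tau^{-1}$ has one at $0$, and therefore so do $\xi'=\xi\circ\tau^{-1}$ and $f\circ\xi'$.
\end{proof}

The following lemma lets us pass from pairs to tilts.

\begin{lemma}\label{lem:meagre}
Let $\Gamma$ be a second countable topological $n$-manifold and let $\pi:\Gamma\to\R^n$ be continuous. Let $R$ be the open set of points near which $\pi$ is injective. If $\pi(\Gamma\setminus R)$ is null, then $\pi$ maps meagre sets to meagre sets.
\end{lemma}

\begin{proof}
The set $\pi(\Gamma\setminus R)$ is $\sigma$-compact and null, so it is meagre. On $R$ the map $\pi$ is a local homeomorphism, by invariance of domain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
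Cover $\Gamma$ by countably many charts. In each chart, part 1 follows from Theorem \ref{thm:1} and Proposition \ref{prop:fast}. Part 3 follows from Lemma \ref{lem:semi}(2), Proposition \ref{prop:upgrade}(2),(3) and Lemma \ref{lem:persist}. The first assertion of part 2 follows from Lemma \ref{lem:semi}(1), Proposition \ref{prop:upgrade}(1) and Lemma \ref{lem:persist}.

For the second assertion let $\pi(x,z):=z$. In a chart, $\pi$ is Lipschitz and strictly differentiable almost everywhere. It is locally injective wherever its strict derivative is invertible. So its Jacobian vanishes almost everywhere outside $R$, and $\pi(\Gamma\setminus R)$ is null by the area formula. Now apply Lemma \ref{lem:meagre}.
\end{proof}

In Theorem \ref{thm:3} the graph of $\partial f$ need not be a manifold. It is covered by countably many smooth sheets, and since $\Phi$ is not tame we must show that other sheets do not accumulate on a whole open piece of a given one. The following fact about $\theta$ alone does this. It is proved in Appendix A.

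\begin{proposition}\label{prop:strat}
Let $\theta:\R^l\to\R_\infty$ be lower semi-continuous and semi-algebraic, and let $2\le p<\infty$. Then $\operatorname{dom}\theta$ has a finite partition into $C^p$ manifolds $\Sigma$, on each of which $\theta$ is $C^p$, such that the following hold at every $\bar y\in\Sigma$.
\begin{enumerate}
\item $\partial\theta(\bar y)\subseteq\nabla\theta_\Sigma(\bar y)+N_\Sigma(\bar y)$, where $\theta_\Sigma$ is a local $C^p$ extension of $\theta|_\Sigma$ and $N_\Sigma$ is the normal space.
\item Let $\Xi$ be the set of limits of pairs $((y_j-y_j')/t_j,\,w_j)$, where $t_j\downarrow0$, $y_j'\to\bar y$ in $\Sigma$, $\theta(y_j)\to\theta(\bar y)$ and $w_j\in\partial\theta(y_j)$. For every linear map $A$ from a Euclidean space $N$ to $\R^l$, the set
\[
\{A^Tw\mid(Ae,w)\in\Xi\text{ for some unit vector }e\in N\}
\]
has empty interior in $N$.
\end{enumerate}
\end{proposition}

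\begin{proof}[Proof of Theorem \ref{thm:3}]
\emph{Step 1: the sheets.} By (\ref{eq:cq}) and \cite[Theorem 10.6]{RW}, $\partial f(x)\subseteq\nabla\Phi(x)^T\partial\theta(\Phi(x))$. Cover each $\Sigma$ by countably many compact subsets $C$, near each of which $\theta_\Sigma$ is defined and $\Sigma$ is given by independent $C^p$ equations $\psi_j=0$. For $x\in\Phi^{-1}(C)$ we then have
\[
\partial f(x)\subseteq\nabla(\theta_\Sigma\circ\Phi)(x)+\operatorname{span}_j\nabla(\psi_j\circ\Phi)(x).
\]
For an index set $J$, consider the points of $\Phi^{-1}(C)$ at which the gradients indexed by $J$ form a basis of this span. They form a locally closed, and hence $\sigma$-compact, set. It lies in the $C^p$ manifold on which the functions $\psi_j\circ\Phi$, $j\in J$, vanish and have independent gradients.

So $\operatorname{dom}f$ is a countable union of compact sets $X_i$, each mapped by $\Phi$ into a single $\Sigma$, with the following properties. There are a $C^p$ manifold $\M_i\supseteq X_i$ and a $C^p$ function $f_i$ equal to $f$ on $X_i$. Moreover $K_i:=\{(x,z)\in\gph\partial f\mid x\in X_i\}$ is contained in
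\[
\Gamma_i:=\{(x,z)\mid x\in\M_i,\ z\in\nabla f_i(x)+N_{\M_i}(x)\}.
\]
Here $\Gamma_i$ is an $n$-dimensional $C^1$ manifold, and $K_i$ is closed because $f$ is continuous on $X_i$. By Sard's theorem and Lemma \ref{lem:meagre}, it suffices to prove the conclusion at all pairs of $K_i$ outside a nowhere dense subset of $\Gamma_i$. So we may restrict attention to the interior $K_i^\circ$ of $K_i$ in $\Gamma_i$. For $(x,z)\in K_i^\circ$ we have $\M_i=X_i$ near $x$, and (A1)--(A3) hold for $\M_i$, in class $C^p$.

\emph{Step 2: identification.} The pairs of $K_i^\circ$ at which (A4) fails form a relatively closed set. Let $(x,z)$ be one of them. There are $x_j\notin\M_i$ and $z_j\in\partial f(x_j)$ with $(x_j,f(x_j),z_j)\to(x,f(x),z)$. Write $z_j=\nabla\Phi(x_j)^Tw_j$ with $w_j\in\partial\theta(\Phi(x_j))$. The $w_j$ are bounded, since otherwise a cluster point of $w_j/\|w_j\|$ would violate (\ref{eq:cq}).

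Let $x_j'$ be the point of $\M_i$ nearest to $x_j$, and let $t_j:=\|x_j-x_j'\|$. Along a subsequence $w_j\to w$, and $(x_j-x_j')/t_j$ tends to a unit vector $e\in N:=N_{\M_i}(x)$. Put $A:=\nabla\Phi(x)|_N$. We have $\Phi(x_j')\in\Sigma$ and $(\Phi(x_j)-\Phi(x_j'))/t_j\to Ae$. So $(Ae,w)$ belongs to the set $\Xi$ at $\Phi(x)$, while $P_Nz=A^Tw$. By Proposition \ref{prop:strat}(2), for fixed $x$ such $z$ form a set with empty interior in $\nabla f_i(x)+N$. Hence (A4) holds on an open dense subset $K_i'$ of $K_i^\circ$.

\emph{Step 3: prox-regularity.} Near a pair of $K_i'$, an $f$-attentive localisation of $\partial f$ coincides with $\Gamma_i$. It therefore becomes monotone after a multiple of the identity is added. By \cite[Theorem 13.36]{RW}, $f$ is prox-regular at each pair of $K_i'$ for which $z$ is a proximal subgradient. These pairs are dense in $K_i'$, since limiting subgradients are $f$-attentive limits of proximal ones. Prox-regularity persists at nearby pairs, so it holds on an open dense subset of $K_i'$.
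\end{proof}

We return to the conjecture of \cite{ELL}. The functions in \cite[Theorem 2]{ELL} satisfy $\partial^\infty f(\bar x)=\{0\}$, so they are locally Lipschitz, and the following corollary applies to them. It proves the conjecture for partial smoothness at $\bar x$ \emph{for the subgradient} $0$, in class $C^{1,1}$.

\begin{corollary}
Let $f:\R^n\to\R_\infty$ be prox-regular and subdifferentially continuous at a tilt stable local minimiser $\bar x$ for $0\in\operatorname{rel\text{-}int}\partial f(\bar x)$, with a fast track. Suppose that for all small $u\in\U$ and $b\in\V$, the function $f(\bar x+u+\cdot)-\ip b\cdot$ has a unique minimiser on a fixed small ball of $\V$, and that this minimiser does not depend on $b$. Then $f$ has a $C^{1,1}$ active manifold at $\bar x$ for $0$.
\end{corollary}

\begin{proof}
Here (\ref{eq:open}) holds and $\U=\U(0)$. By hypothesis $P_\U$ is injective on $m(W)$ for an open neighbourhood $W$ of $0$. Let $k$ be the maximum of $\dim\U(\cdot)$ on $W$. By Theorem \ref{thm:rank}, $m(W)$ contains a $k$-dimensional manifold, so $k\le\dim\U$ by invariance of domain. Thus $0\in G$, and Proposition \ref{prop:fast} applies.
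\end{proof}

The original definition in \cite{Lewis} asks for continuity of the whole subdifferential along $\M$, and in that form the conjecture is false. The convex function $f(u,v)=\max\{u^2+|v|,\,2|v|\}$ has $m(a,b)=(a/2,0)$ and $L(u)=u^2$, and it satisfies all the hypotheses. However $\partial f(0,0)=\{0\}\times[-2,2]$, while $\partial f(u,0)=\{2u\}\times[-1,1]$ for $u\ne0$.

We finish with examples that mark the limits of the three theorems.

\begin{example}
In Theorem \ref{thm:1} it can happen that no tilt has a $C^1$ active manifold.
\end{example}

The convex function $\psi(s,t)=\sqrt{s^2+t^4}$ is differentiable except at $0$, where its subdifferential is a segment. Let $(u_i)$ be a dense sequence of distinct points of $\R^2$ with $\|u_i\|\le i$. Put
\[
\varphi(u):=\tfrac12\|u\|^2+\textstyle\sum_i2^{-i}\psi(u-u_i),\qquad f(u,v):=\varphi(u)+\tfrac12|v-\varphi(u)|.
\]
Then $f=\max\{\frac12\varphi+\frac12v,\frac32\varphi-\frac12v\}$ is convex. For $|b|<\frac12$ we have $m(a,b)=(u,\varphi(u))$ with $u=\nabla\varphi^*(a/(1-b))$, which is locally Lipschitz. The tilts with $u\in\{u_i\}$ form a null set, and $\dim\U=2$ at all the others. So every active manifold is two dimensional. It is therefore an open piece of the graph of $\varphi$, which is nowhere $C^1$.

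\begin{example}
The exceptional sets in Theorems \ref{thm:1} and \ref{thm:3} can have positive measure.
\end{example}

Let $C\subseteq\R$ be a Cantor set of positive measure in every neighbourhood of $0$. Let $\chi\in C^\infty(\R)$ have zero set $C$ and satisfy $|\chi''|\le\frac12$. The function $f(x)=\frac12\|x\|^2+\sqrt{x_2^2+\chi(x_1)^2}$ is strongly convex and has the form required in Theorem \ref{thm:3}. For $a\in C$ and $|b|<1$, the tilt $(a,b)$ has minimiser $(a,0)$ and $\dim\U=1$. For $a'\notin C$, $f$ is differentiable at $(a',\,b|\chi(a')|/\sqrt{1-b^2})$, and its gradient there tends to $(a,b)$ as $a'\to a$. So $\dim\U=2$ at tilts arbitrarily near $(a,b)$. No tilt in $C\times(-1,1)$ has an active manifold.

\begin{example}
There is a convex function on $\R^2$ that has, for a residual set of tilts, a unique minimiser but no active manifold.
\end{example}

By \cite{Zam} there is a compact $K\subseteq\R^2$ such that the points with more than one nearest point in $K$ are dense. Let $f$ be the convex hull of the function equal to $\frac12\|\cdot\|^2$ on $K$ and $+\infty$ elsewhere. The minimisers for a tilt $z$ form the convex hull of the points of $K$ nearest to $z$. For $x\in K$, the set $\partial f(x)$ is the Voronoi cell of $x$.

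A residual set of tilts $z\notin K$ have a unique nearest point $x$. Suppose there is an active manifold at such a pair. Since $[x,z]\subseteq\partial f(x)$, its dimension is at most one. Take $z'$ near $z$ with distinct nearest points $x'$ and $x''$. By Corollary \ref{cor:codim}, applied in a chart, $z'$ is the midpoint of a segment in the cell of $x'$. This cell lies on one side of the bisector of $x'$ and $x''$, so the segment lies on the bisector. The cell also contains $x'$, so it has interior points. These have only one nearest point, which contradicts the choice of $K$.

\begin{remark}
Some dimension hypothesis is needed in Theorem \ref{thm:1}. For $\frac12\|\cdot\|^2$ restricted to the positive cone of $\ell^2$, (A2) fails on the residual set of tilts with infinitely many negative coordinates. Condition (\ref{eq:cq}) cannot be dropped either, since the indicator of a Cantor set has the form $\theta\circ\Phi$.

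For Theorem \ref{thm:2}(2), take $n=1$ and $f'=m^{-1}$. If $m'$ is increasing with values in $[1,2]$ and has dense jumps, then $m$ is semismooth but $f$ is nowhere $C^2$. If $m$ is a Pompeiu function (strictly increasing, with a bounded derivative that vanishes on a dense set), then $f$ is nowhere $C^{1,1}$. So the class $C^{1,1}$ cannot be raised to $C^2$, and semismoothness cannot be replaced by differentiability.
\end{remark}

\section{Appendix A}

We use the monotonicity theorem, definable choice and smooth cell decomposition for semi-algebraic sets \cite{vdD}. Verdier's condition was applied to active manifolds by Davis, Drusvyatskiy and Jiang \cite{DDJ}. The identity (\ref{eq:iso}) below is in the spirit of the isotropy theorems of \cite[Chapter VIII]{KS}.
\medskip

\begin{proof}[Proof of Proposition \ref{prop:strat}]
By \cite{Loi}, the graph of $\theta$ has a finite semi-algebraic $C^p$ stratification that refines any given finite semi-algebraic partition and satisfies Verdier's condition, and hence Whitney's conditions (a) and (b). We may therefore take each stratum to be the graph of a $C^p$ function over a manifold $\Sigma$. Part 1 is then the projection formula \cite[Proposition 4]{BDLS}: for $w\in\partial\theta(y)$, the vector $(w,-1)$ is normal to the stratum through $(y,\theta(y))$.

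Fix $\bar y\in\Sigma$. Let $y'\to\bar y$ in $\Sigma$, let $(y,\theta(y))\to(\bar y,\theta(\bar y))$, and let $w'\in\partial\theta(y)$ stay bounded. Put $r:=\|y-y'\|+|\theta(y)-\theta(y')|$. Pairing $(w',-1)$ with secants in condition (b), and with tangent vectors in Verdier's condition, gives
\begin{align}
\theta(y)-\theta(y')-\ip{w'}{y-y'}&=o(r),\label{eq:b}\\
\|P_{T_\Sigma(y')}(w'-\nabla\theta_\Sigma(y'))\|&=O(r),\label{eq:w}
\end{align}
where $T_\Sigma$ denotes the tangent space. We claim that every semi-algebraic $C^1$ curve $(d(s),w(s))$ in $\Xi$ satisfies
\begin{equation}\label{eq:iso}
\ip{\dot w(s)}{d(s)}=0\quad\text{on some subinterval.}
\end{equation}

For $t>0$, let $\Delta(s,t)$ be the infimum of
\[
\|y'-\bar y\|+|\theta(y)-\theta(\bar y)|+\|(y-y')/t-d(s)\|+\|w'-w(s)\|
\]
over $y'\in\Sigma$ and $(y,w')\in\gph\partial\theta$. This function is semi-algebraic and its lower limit as $t\downarrow0$ is zero, so its limit is zero. Choose semi-algebraic functions $y,y',w'$ of $(s,t)$ that attain the infimum to within $t$, and put $\sigma:=(\theta(y)-\theta(y'))/t$. For each $s$, as $t\downarrow0$, we have $w'\to w(s)$ and, by (\ref{eq:b}),
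\begin{equation}\label{eq:limits}
y'\to\bar y,\qquad(y-y')/t\to d(s),\qquad\sigma\to\ip{w(s)}{d(s)}.
\end{equation}

By cell decomposition there is an open rectangle $I\times(0,\tau)$ on which $y$ stays in one member of the partition, and each component of the three functions in (\ref{eq:limits}) is $C^2$ and either convex or concave in $s$. Pointwise convergence of convex functions to a differentiable limit implies convergence of derivatives. So (\ref{eq:limits}) may be differentiated with respect to $s\in I$. By part 1, $\partial_s\theta(y)=\ip{w'}{\partial_sy}$, and hence
\[
\partial_s\sigma=\ip{w'}{\partial_s(y-y')/t}+\tfrac1t\ip{w'-\nabla\theta_\Sigma(y')}{\partial_sy'}.
\]
Here $r=O(t)$, and $\partial_sy'$ is tangent to $\Sigma$ and tends to $0$. So the last term tends to $0$ by (\ref{eq:w}). In the limit $\frac d{ds}\ip wd=\ip w{\dot d}$ on $I$, which is (\ref{eq:iso}).

Finally, suppose the set in part 2 has interior points. The set $\Xi$ is semi-algebraic. So on some open subset of $N$ there are semi-algebraic $C^1$ functions $e(\zeta)$ and $w(\zeta)$ with $\|e(\zeta)\|=1$, $(Ae(\zeta),w(\zeta))\in\Xi$ and $A^Tw(\zeta)=\zeta$. Along the line $\zeta(s)=\zeta_0+se(\zeta_0)$ we get $\ip{\dot w}{Ae}=\ip{e(\zeta_0)}{e(\zeta(s))}>0$ for all small $s$. This contradicts (\ref{eq:iso}).
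\end{proof}

\end{document}
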